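\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\G}{\mathbf G}\newcommand{\W}{\mathbf W}\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}\newcommand{\bO}{\mathbf O}\newcommand{\bS}{\mathbf S}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\uk}{\underline{\kappa}}\newcommand{\eps}{\epsilon}

\begin{document}

\title{Improving on the Strengthened Cut-Set Bound for the Very Noisy Binary Symmetric Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
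We study the primitive relay channel in which the relay and the destination observe the source through independent binary symmetric channels with crossover probability $p$, and the relay has a noiseless link of $r$ bits per channel use to the destination. We fix $r\in(0,1)$ and let $p\to1/2$. In this limit we prove a new upper bound on the capacity. Its distance below the broadcast cut is asymptotically at least three times that of the strengthened cut-set bound of El Gamal, Gohari and Nair, and the factor is unbounded as $r$ approaches $0$ or $1$. The proof shows that a good relay message must describe a linear projection of the relay's observation, and then bounds the entropy of that projection.

For $3/4\le r<1$ the bound is asymptotically exact: the capacity lies $(3(1-r)+o(1))(1-2p)^4$ nats below the broadcast cut. For $r<3/4$ the gap has the same order, and we confine its coefficient to an interval whose length tends to $0$ as $r\to0$, while the coefficient itself diverges.
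\end{abstract}

\section{Introduction}

In the symmetric primitive relay channel, a source $X$ is observed by a destination $Y$ and a relay $Z$ through independent copies of one channel, and the relay has a noiseless link of rate $R_0$ to the destination. Cover \cite{Cover87} asked for the smallest rate $R_0^*$ at which the capacity $C(R_0)$ reaches the capacity $C_{XYZ}$ of the broadcast cut. The function $C(R_0)$ is still unknown, even for binary symmetric links.

Zhang \cite{Zhang} and Xue \cite{Xue} showed that the cut-set bound \cite{CEG} is loose for this channel. Wu, \"Ozg\"ur and Xie \cite{WOX} obtained two stronger bounds from the blowing-up lemma. They singled out the binary symmetric case with crossover probability $p\to1/2$. There they proved that $R_0^*$ is asymptotically at least $0.1803$ bit although $C_{XYZ}\to0$, and conjectured that it tends to one bit. Liu and \"Ozg\"ur \cite{LO} later replaced the blowing-up lemma by reverse hypercontractivity. Cover's question was answered for Gaussian channels in \cite{WBO}, for binary symmetric channels in \cite{BWO}, and for general discrete channels by Liu \cite{Liu} and, under a rank condition, by El Gamal, Gohari and Nair \cite{EGN}. The strengthened cut-set bound of \cite{EGN} is, to our knowledge, the best bound that has been evaluated in the binary symmetric case.

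These results locate $R_0^*$, but they do not determine how much is lost below it. We study this loss for binary symmetric links in the regime of \cite{WOX}, where the link rate is fixed at $r\in(0,1)$ bits and $\eps:=1-2p\to0$. Our main result is an upper bound that is tighter than the strengthened cut-set bound for every such $r$, once $\eps$ is small enough. For $r\ge3/4$ it meets an achievable rate and gives
\begin{equation}\label{E:headline}
C(R_0)=C_{XYZ}-3(1-r)\eps^4+o(\eps^4)\quad\text{nats}.
\end{equation}
For $r<3/4$ we obtain close upper and lower bounds on the coefficient of $\eps^4$, but not its exact value. The capacity results are asymptotic, and give no numerical improvement at a prescribed $p$.

As in \cite{WOX}, we work directly with the $n$-letter random variables. The new ingredient is an analysis of their covariance matrices, which reduces the converse to an entropy inequality for projections of the discrete cube.

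\subsection{Organization of the Paper}
Section \ref{S:model} fixes notation and Section \ref{S:existing} recalls earlier bounds. Section \ref{S:new} states our results and compares them with \cite{EGN}. The three theorems are proved in Sections \ref{S:converse}, \ref{S:entropy} and \ref{S:tight}, and Section \ref{S:conclusion} describes what remains open.

\section{Channel Model}\label{S:model}

All alphabets are $\{\pm1\}$. We write $\BSC_s$ for the binary symmetric channel with crossover probability $(1-s)/2$, and call $s$ its correlation. Given $X$, the outputs $Y$ and $Z$ are drawn independently from $\BSC_\eps$, memorylessly over time. A code of length $n$ consists of a codebook, a relay map $I_n=f_n(Z^n)$ with at most $e^{nR_0}$ values, and a decoder acting on $(Y^n,I_n)$. The capacity $C(R_0)$ is the supremum of the rates at which the average error probability can be made to vanish.

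Information is measured in nats, and $r=R_0/\ln2$ is the link rate in bits. The capacity of $\BSC_s$ is
\[
c(s):=\tfrac{1+s}2\ln(1+s)+\tfrac{1-s}2\ln(1-s),\qquad s^2/2\le c(s)\le s^2\ln 2,
\]
and
\begin{equation}\label{E:cxyz}
C_{XYZ}=2c(\eps)-c(\eps^2)=2c(\eps)-\eps^4/2+O(\eps^8).
\end{equation}
Bold letters denote $n$-vectors, so that $\X=X^n$. Unless stated otherwise, $\G$ is a standard Gaussian vector independent of all other variables. We write $h$ for differential entropy, $H_b$ for the binary entropy function, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order.

\section{Existing Upper Bounds}\label{S:existing}

The bounds of \cite{WOX} control $I(\X;I_n|\Y)=I(I_n;\X)-I(I_n;\Y)$ in terms of $a=H(I_n|\X)/n$. In our notation the second of them implies the following.

\begin{proposition}[Wu, \"Ozg\"ur and Xie \cite{WOX}]
For every achievable $R$ there is $a\in[0,R_0]$ with
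\[
R\le\min\Big\{C_{XYZ},\ c(\eps)+R_0-a,\ c(\eps)+\sqrt{a/2}\,\ln\tfrac{1+\eps}{1-\eps}\Big\}.
\]
\end{proposition}

For fixed $R_0>0$ and small $\eps$ this reduces to $R\le C_{XYZ}$. The next bound improves on those of \cite{WOX} and \cite{BWO}.

\begin{proposition}[Strengthened Cut-Set Bound {\cite[Prop.~1]{EGN}}]\label{P:EGN}
We have $C(R_0)\le C_{\rm EGN}(R_0)$, where
\[
C_{\rm EGN}(R_0):=\max\,\{I(X;Y,Z)-I(V;Y|Z)-I(X;Z|V,Y)\}
\]
and the maximum is over all $p(x)p(y,z|x)p(v|x,z)$ with $I(V;Z)-I(V;Y)\le R_0$.
\end{proposition}

The paper \cite{EGN} also contains a bound with an auxiliary receiver. We know of no evaluation of it for this channel and do not compare with it.

\section{A New Upper Bound for Very Noisy Links}\label{S:new}

\subsection{The Trade-Off Behind the Bound}

We begin informally. Suppose the source repeats each symbol $k$ times, up to a sign pattern that both receivers can decode. The relay then needs to forward only one sum per block. This takes rate about $H_k/k$, where $H_k$ is the entropy of the binomial distribution with parameters $k$ and $1/2$. Repetition makes the observations slightly redundant, and the resulting loss is $\frac34(k-1)\eps^4$.

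In this example the relay describes a projection of $\Z$ whose diagonal entries are $1/k$. Our converse finds a projection of the same kind in every code that comes within $O(\eps^4)$ of $C_{XYZ}$. The cost of describing it is governed by two functions of $x\ge1$:
\begin{equation}\label{E:phi}
\varphi_1(x):=\Big(\frac2x-\frac1{x^2}\Big)\ln2,\qquad
\varphi_2(x):=\frac{\tilde H(x)}x,
\end{equation}
where
\[
\tilde H(x):=\frac12-\ln\E\Big(\frac{\cos\vartheta+\cosh(G/\sqrt x)}2\Big)^{x}.
\]
Here $\vartheta$ is uniform on $[0,2\pi]$ and $G$ is an independent standard Gaussian variable. Since $(1+\cosh y)/2\le e^{y^2/4}$, we have $\tilde H\ge(1-\ln2)/2$, so both functions are positive. We set $\varphi_i(\infty)=0$.

\begin{theorem}\label{T:entropy}
There is a function $\omega$, with $\omega(\sigma)\to0$ as $\sigma\to0$, such that the following holds. For every $n$, every orthogonal projection $\Pi$ of $\mathbb R^n$, and $\U$ uniform on $\{\pm1\}^n$,
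\[
I(\U;\Pi\U+\sigma\G)\ge\sum_{j=1}^n\varphi_i(1/\Pi_{jj})-n\,\omega(\sigma),\qquad i=1,2.
\]
\end{theorem}

\subsection{The Bound and Its Tightness}

\begin{definition}
A pair $(\mu,\lambda)$ of positive numbers is \emph{admissible} if, for $i=1$ or for $i=2$, we have $\mu-\lambda x\le\varphi_i(x)$ for all $x\ge1$. For $0<R_0<\ln2$, let $\uk(R_0)$ be the supremum of $(\mu-R_0)/\lambda$ over admissible pairs. Let $\kappa$ be the piecewise linear function with $\kappa(H_k/k)=k$ for $k=1,2,\dots$
\end{definition}

The sequence $H_k/k$ decreases strictly to $0$, because $H_k$ is concave in $k\ge0$, $H_2<2H_1$ and $H_k\le\ln(k+1)$. Thus $\kappa$ is well defined. Our main theorem is the following.

\begin{theorem}\label{T:main}
Fix $R_0\in(0,\ln2)$. For the binary symmetric primitive relay channel, as $\eps\to0$,
\[
C(R_0)\le C_{XYZ}-\tfrac34\big(\uk(R_0)-1\big)\eps^4+o(\eps^4).
\]
\end{theorem}

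The next theorem measures how much room it leaves.

\begin{theorem}\label{T:tight}
For the same channel and fixed $R_0\in(0,\ln2)$, as $\eps\to0$,
\begin{equation}\label{E:ach}
C(R_0)\ge C_{XYZ}-\tfrac34\big(\kappa(R_0)-1\big)\eps^4-o(\eps^4).
\end{equation}
The two coefficients are related as follows.
\begin{enumerate}
\item If $3/4\le r<1$, then $\uk(R_0)=\kappa(R_0)=5-4r$. Hence \eqref{E:headline} holds.
\item If $0<r\le3/4$, then $(1+\sqrt{1-r})/r\le\uk(R_0)\le\kappa(R_0)$.
\item As $R_0\to0$, both $\uk(R_0)$ and $\kappa(R_0)$ equal $\kappa_0+O(1/\kappa_0)$, where $\kappa_0\to\infty$ is the larger root of $\ln(\pi e\kappa_0/2)=2\kappa_0R_0$.
\end{enumerate}
\end{theorem}

Since $C_{XYZ}\sim\eps^2$, any fixed positive link rate achieves a fraction $1-\Theta(\eps^2)$ of the broadcast cut. This explains the contrast observed in \cite{WOX} between a vanishing capacity and a nonvanishing $R_0^*$: almost all of the critical rate is spent on removing a loss of lower order.

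\subsection{Comparison with the Strengthened Cut-Set Bound}

Let $s\in(0,1)$ solve $c(s)=R_0$, and let $\eps<s$. In Proposition \ref{P:EGN} choose the Markov chain $Z-V-X-Y$ of uniform signs with successive correlations $s$, $\eps/s$ and $\eps$. Then $(X,Y,Z)$ has the required law, $I(V;Z)=R_0$ and $I(X;Z|V,Y)=0$. Therefore
\begin{equation}\label{E:egngap}
C_{XYZ}-C_{\rm EGN}(R_0)\le I(V;Y|Z)=c(\eps^2/s)-c(\eps^2)=\tfrac12(s^{-2}-1)\eps^4+O(\eps^8).
\end{equation}
From $c(s)\le s^2\ln2$ we get $s^{-2}-1\le(1-r)/r$. Parts 1 and 2 of Theorem \ref{T:tight} give $\uk-1\ge2(1-r)/r$. So for every $r\in(0,1)$, the coefficient in Theorem \ref{T:main} is at least three times the one in \eqref{E:egngap}. The ratio tends to infinity as $r\to0$ by part 3, and as $r\to1$ because then $1-s=o(1-r)$.

Table \ref{Tab} lists some values. Its entry $2.28$ is a numerical evaluation, not used in any proof. It comes from the pair $(0.569,0.055)$, checked using \eqref{E:integer} and the concavity property in Appendix \ref{A:asymp}.

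\begin{table}[hbt]
\centering
\caption{Coefficient of $\eps^4$ in the distance below $C_{XYZ}$, in nats}\label{Tab}
\begin{tabular}{lccc}
\toprule
 & $r=0.9$ & $r=0.75$ & $r=0.5$\\
\midrule
Strengthened cut-set bound & $\le0.028$ & $\le0.096$ & $\le0.323$\\
Theorem \ref{T:main} & $0.3$ & $0.75$ & $\ge2.28$\\
Achievable rate \eqref{E:ach} & $0.3$ & $0.75$ & $\le2.34$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem \ref{T:main}}\label{S:converse}

Define the deficit
\[
\Gamma:=nc(\eps)-I(\X;I_n|\Y).
\]
Like the key inequalities of \cite{WOX}, the following one holds for every input distribution.

\begin{proposition}\label{P:key}
Fix $a\in(0,\ln2)$. Consider any sequence $\eps\to0$. Let $n$, the law of $\X$ and the map $f_n$ depend on $\eps$ arbitrarily, subject to $H(I_n|\X)\le na$. Then
\[
\liminf\frac{\Gamma}{n\eps^4}\ge\frac{3\uk(a)-1}4.
\]
\end{proposition}

By Fano's inequality, for each $\eps$ there is a code with
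\[
C(R_0)-\eps^5\le\tfrac1nI(\X;\Y,I_n)\le2c(\eps)-\Gamma/n .
\]
Theorem \ref{T:main} thus follows from \eqref{E:cxyz} and Proposition \ref{P:key} with $a=R_0$.

\subsection{Proof of Proposition \ref{P:key}}

Passing to a subsequence, we may assume that $\Gamma=O(n\eps^4)$. In this section all limits are taken along the sequence, and $\eps$ is small. Implied constants may depend on the bound on $\Gamma$ and on the fixed parameters $\delta,t_1,t_2$ below, but not on $n$.

For $0<t\le2$, let $\bO_t$ be the output of $\BSC_{\eps\sqrt t}$ with input $\X$, and put
\[
q(t):=\frac{\E\|\E[\X|\bO_t]\|^2}{n\eps^2}.
\]
We use three lemmas, which are proved in the subsections that follow. The first bounds the deficit in terms of $q$.

\begin{lemma}\label{L:area}
$\displaystyle\frac{\Gamma}{n\eps^4}\ge\frac12\int_1^{2/(1+3\eps^2)}q(t)\,dt-\frac14$.
\end{lemma}

As $q$ is nondecreasing, it follows that $q(t)=O(1)$ for each fixed $t<2$. The second lemma says that, after a cheap refinement of the relay's message, the remaining uncertainty about $\Z$ is nearly orthogonal to $\X$.

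\begin{lemma}\label{L:local}
Fix $\delta\in(0,1)$ and let $\W=\delta\Z+\sqrt\delta\,\G'$, with $\G'$ an independent standard Gaussian vector. There is a randomized function $J$ of $\Z$ such that
\begin{equation}\label{E:cost}
I(\Z;J,\W|\X)\le n(a+\delta/2+\eps),
\end{equation}
and the matrix $K=K(J):=\E[\Cov(\Z|J,\W)\,|\,J]$ satisfies $K\preceq\Id/\delta$ and $\E[\X^TK\X]=O(n\eps^{1/4})$.
\end{lemma}

The matrix $K$ depends on the relay's noise. The third lemma gives a matrix, nearly orthogonal to $K$, that depends on $\X$ alone.

\begin{lemma}\label{L:global}
Fix $1<t_1<t_2<2$. There is a positive semidefinite matrix $\bar\Sigma=\bar\Sigma(\X)$, with diagonal entries at most $1$, such that
\[
\E\tr\bar\Sigma=n-o(n),\qquad t_1\E\|\bar\Sigma\|_F^2\le nq(t_2)+o(n),
\]
and $\E\tr(\bar\Sigma K)=o(n)$ for every fixed $\delta$.
\end{lemma}

Let $\Pi=\Pi(\X)$ project onto the eigenspaces of $\bar\Sigma$ with eigenvalue at least $\delta$, and let $\bS=\Pi\Z+\delta\G$. We bound $I(\Z;\bS|\X)$ from both sides.

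\emph{Upper bound.} Write $\Z-\E[\Z|J,\W]=K^{1/2}\V$ with $\V$ in the range of $K$, so that $\E\|\V\|^2\le n$. Condition on $(\X,J,\W)$. Up to a known shift, $\bS$ is then the output of a Gaussian channel with input $\V$ and matrix $\Pi K^{1/2}$. Let $s_l$ be the singular values of this matrix, and $P_l$ the conditional powers of $\V$ along its right singular vectors. The mutual information is at most $\sum_l\frac12\ln(1+s_l^2P_l/\delta^2)\le\sum_ls_l\sqrt{P_l}/\delta$. By the Cauchy--Schwarz inequality and $\Pi\preceq\bar\Sigma/\delta$,
\[
I(\Z;\bS|\X,J,\W)\le\delta^{-1}\sqrt{n\,\E\tr(\Pi K)}=o(n).
\]
With \eqref{E:cost} this gives
\begin{equation}\label{E:up}
I(\Z;\bS|\X)\le n(a+\delta/2)+o(n).
\end{equation}

\emph{Lower bound.} Fix an admissible pair $(\mu,\lambda)$, with its function $\varphi_i$, and condition on $\X$. Couple $\Z$ coordinatewise with a uniform $\U$ so that $Z_j-U_j$ equals $2X_j$ with probability $\eps/2$ and is $0$ otherwise. Then
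\[
h(\Pi\U+\delta\G)\le h(\Pi\Z+\delta\G)+H(\Z-\U)=h(\Pi\Z+\delta\G)+nH_b(\eps/2).
\]
Theorem \ref{T:entropy} therefore yields
\begin{equation}\label{E:low}
I(\Z;\bS|\X)\ge\E\sum_j\varphi_i(1/\Pi_{jj})-n\omega(\delta)-o(n).
\end{equation}
Put $k_j=\sum_l\bar\Sigma_{jl}^2$ and $\alpha_j=(\bar\Sigma_{jj}-\delta)_+^2\le1$. We have $\bar\Sigma_{jj}-\delta\le(\bar\Sigma\Pi)_{jj}\le\sqrt{k_j\Pi_{jj}}$, so $\alpha_j\le k_j\Pi_{jj}$. Hence
\[
\varphi_i(1/\Pi_{jj})\ge\alpha_j\varphi_i(1/\Pi_{jj})\ge\mu\alpha_j-\lambda k_j .
\]
Also $\alpha_j\ge2(\bar\Sigma_{jj}-\delta)-1$, so $\E\sum_j\alpha_j\ge n(1-2\delta)-o(n)$.

Comparing \eqref{E:up} with \eqref{E:low}, we obtain
\[
\lambda\,\E\|\bar\Sigma\|_F^2/n\ge\mu(1-2\delta)-a-\delta/2-\omega(\delta)-o(1).
\]
Insert this in Lemma \ref{L:global}, take the limit along the sequence, and then let $\delta\to0$ and $t_1\to t_2$. Optimizing over $(\mu,\lambda)$ shows that $\liminf q(t)\ge t\,\uk(a)$ for every $t\in(1,2)$. Lemma \ref{L:area} and Fatou's lemma complete the proof, since $\frac12\int_1^2t\,dt=\frac34$.

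\subsection{Proof of Lemma \ref{L:area}}

Suppose that under some law $\X$ has mean $m$ and covariance $\Sigma$, with columns $\Sigma_j$. Reweighting this law by $1+yX_j$, where $|y|<1$, changes the mean to
\begin{equation}\label{E:update}
m+\frac{y\,\Sigma_j}{1+ym_j}.
\end{equation}
Observing $X_j$ through $\BSC_T$ performs this reweighting with $y=\pm T$, with probabilities $(1\pm Tm_j)/2$. It therefore increases the expected square of the $l$th coordinate of the mean by
\begin{equation}\label{E:increment}
\Sigma_{lj}^2\,\frac{T^2}{1-T^2m_j^2}.
\end{equation}

Call a channel \emph{symmetric} if it is equivalent to $\BSC_T$ with a random $T\in[0,1)$ that is independent of the input and known to the receiver. Let $Q(\mathcal C)$ be the expected squared norm of the posterior mean of $\X$ when each coordinate is observed through $\mathcal C$. We need the following form of the $\chi^2$ comparison of channels (cf.\ \cite{MP}). For symmetric channels $\mathcal C,\mathcal C'$ with parameters $T,T'$,
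\begin{equation}\label{E:compare}
\E T^2\ge\E\frac{T'^2}{1-T'^2}\quad\Longrightarrow\quad Q(\mathcal C)\ge Q(\mathcal C').
\end{equation}
To see this, replace $\mathcal C$ by $\mathcal C'$ in one coordinate at a time and condition on the other outputs. The fraction in \eqref{E:increment} lies between $T^2$ and $T^2/(1-T^2)$, so no replacement increases the expected squared norm.

Now let $A_u\subseteq\{1,\dots,n\}$ contain each index independently with probability $u$. Let $D_{u,j}$ consist of the set $A_u\setminus\{j\}$ and the entries of $\Z$ in it. Differentiating $I(\X;\Z_{A_u}|\Y,A_u)$ in $u$ gives
\begin{equation}\label{E:erasure}
I(\X;\Z|\Y)=\int_0^1\sum_jI(\X;Z_j|\Y,D_{u,j})\,du.
\end{equation}
The $j$th term equals $c(\eps)-\E c(\eps b_{u,j})$, where $b_{u,j}=\E[X_j|\Y,D_{u,j}]$. Since $I(\X;I_n|\Y)\le I(\X;\Z|\Y)$,
\[
\Gamma\ge\frac{\eps^2}2\int_0^1\sum_j\E b_{u,j}^2\,du.
\]
Let $\mathcal C_u$ be the channel that outputs $Y$ and, with probability $u$, also $Z$. By \eqref{E:increment}, observing $Z_j$ adds at most $\eps^2$ to $\E b_{u,j}^2$. Thus $\sum_j\E b_{u,j}^2\ge Q(\mathcal C_u)-un\eps^2$.

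The channel $\mathcal C_u$ is symmetric. Two outputs give $T=2\eps/(1+\eps^2)$ when they agree and $T=0$ otherwise, so
\[
\E T^2=(1-u)\eps^2+\frac{2u\eps^2}{1+\eps^2}\ge\frac{(1+u)\eps^2}{1+\eps^2}\ge\frac{t\eps^2}{1-t\eps^2}
\qquad\text{for }t=\frac{1+u}{1+3\eps^2}.
\]
By \eqref{E:compare}, $Q(\mathcal C_u)\ge n\eps^2q(t)$ for this $t$. Integrating over $u$ proves the lemma.

\subsection{Proof of Lemma \ref{L:local}}

We refine the relay's message by two known devices: revealing a few coordinates \cite{Montanari}, and revealing a weak Gaussian observation \cite{Eldan,AM}. We then compare the joint law of $\X$ and $\Z$ with another coupling of small mutual information. Couplings under an information constraint were applied to the relay channel in \cite{BaiWO}.

\emph{Choice of $J$.} Since $I(\X;I_n|\Y)\le I(\X;I_n)$ and $I(\X;\Z)\le nc(\eps)$, we have $I(\X;\Z|I_n)\le\Gamma$. Apply \eqref{E:erasure} with $I_n$ in place of $\Y$. For some $u\le\eps$ the integrand is at most $\Gamma/\eps$. Let $J=(I_n,A_u,\Z_{A_u})$ for this $u$. Then $\sum_jI(X_j;Z_j|J)\le\Gamma/\eps=O(n\eps^3)$, and Pinsker's inequality gives
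\begin{equation}\label{E:pin}
\E\sum_j\Cov(X_j,Z_j|J)\le\sum_j\sqrt{2I(X_j;Z_j|J)}=O(n\eps^{3/2}).
\end{equation}
The variables $I_n$, $(A_u,\Z_{A_u})$ and $\W$ contribute at most $na$, $n\eps\ln2$ and $n\delta/2$ to $I(\Z;J,\W|\X)$, which proves \eqref{E:cost}. The estimator $\W/\delta$ of $\Z$ has error covariance $\Id/\delta$, so $K\preceq\Id/\delta$.

\emph{A bound for all couplings.} Let $\tanh\theta=\eps$, so that $\theta\ge\eps$. Given $J$, the law of $(\X,\Z)$ has the form $g_1(\mathbf x)g_2(\mathbf z)e^{\theta\langle\mathbf x,\mathbf z\rangle}$. Let $(\tilde\X,\tilde\Z)$ have the same two marginals given $J$. The conditional relative entropy of its law with respect to that of $(\X,\Z)$ equals
\[
I(\tilde\X;\tilde\Z|J)-I(\X;\Z|J)-\theta\big(\E\langle\tilde\X,\tilde\Z\rangle-\E\langle\X,\Z\rangle\big).
\]
This is nonnegative, and so
\begin{equation}\label{E:gibbs}
\E\langle\tilde\X,\tilde\Z\rangle-\E\langle\X,\Z\rangle\le I(\tilde\X;\tilde\Z|J)/\eps.
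\end{equation}

\emph{Coupling with a Gaussian vector.} Let $\V$ be any random element of $\{\pm1\}^n$, and let $\W_v=v\V+\mathbf B_v$ with $\mathbf B$ an independent Brownian motion. The value $\W_v$ is a sufficient statistic for $\V$ given the path up to time $v$. By the innovations theorem \cite[Ch.~7]{LS}, for each $s>0$ the vector
\[
\G_\V:=s^{-1/2}\Big(\W_s-\int_0^s\E[\V|\W_v]\,dv\Big)
\]
is standard Gaussian. It is a function of the path up to time $s$, so
\begin{equation}\label{E:inn1}
I(\V;\G_\V)\le ns/2,\qquad\E\|\E[\V|\G_\V]\|^2\le\E\|\E[\V|\W_s]\|^2 .
\end{equation}
Since the expected posterior covariance decreases with time,
\begin{equation}\label{E:inn2}
\E[\V\G_\V^T]=s^{-1/2}\int_0^s\E\Cov(\V|\W_v)\,dv\succeq\sqrt s\,\E\Cov(\V|\W_s).
\end{equation}

Conditionally on $J$, apply this construction to $\Z$ with $s=\delta$, and to $\X$ with $s=\eps^2/4$. Denote the final observation of $\X$ by $\W'$. Put $\hat m=\E[\X|J,\W']$ and $\hat\Sigma=\E[\Cov(\X|J,\W')\,|\,J]$.

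The channel from $X_j$ to $(Z_j,W_j')$ is symmetric, with $T=\tanh|\theta Z_j+W'_j|$, and
\[
\E\frac{T^2}{1-T^2}=\E\sinh^2(\theta Z_j+W_j')=\frac14\Big(\frac{1+3\eps^2}{1-\eps^2}e^{\eps^2}-1\Big)=\frac54\eps^2+O(\eps^4).
\]
As $J$ is a randomized function of $\Z$, \eqref{E:compare} gives
\begin{equation}\label{E:mhat}
\E\|\hat m\|^2\le\E\|\E[\X|\Z,\W']\|^2\le n\eps^2q(3/2)=O(n\eps^2).
\end{equation}

\emph{The competing coupling.} Let $\rho=\eps^{1/4}$. Let $\G_1,\G_2$ be jointly Gaussian standard vectors, independent of $J$, with $\E\G_1\G_2^T=\rho\,\Id$. Given $(J,\G_1,\G_2)$, draw $\tilde\X$ from the law of $\X$ given $J$ and $\G_\X=\G_1$. Independently, draw $\tilde\Z$ from the law of $\Z$ given $J$ and $\G_\Z=\G_2$.

The kernel from $\G_1$ to $\G_2$ contracts relative entropy with respect to the standard Gaussian law by the factor $\rho^2$. This is the semigroup form of the logarithmic Sobolev inequality \cite{Gross}. With \eqref{E:inn1} it yields
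\begin{equation}\label{E:sdpi}
I(\tilde\X;\tilde\Z|J)\le I(\tilde\X;\G_2|J)\le\rho^2I(\tilde\X;\G_1|J)\le\rho^2n\eps^2/8.
\end{equation}

Expand $\E[\tilde\X|J,\G_1]$ and $\E[\tilde\Z|J,\G_2]$ in Hermite polynomials. In their expected inner product, the terms of degree $d$ carry the factor $\rho^d$. We bound degree one by \eqref{E:inn2}, and the higher degrees by the Cauchy--Schwarz inequality and \eqref{E:inn1}. The result is
\[
\E\langle\tilde\X,\tilde\Z\rangle\ge\E\big\langle\E[\X|J],\E[\Z|J]\big\rangle+\frac{\rho\eps\sqrt\delta}2\,\E\tr(\hat\Sigma K)-\rho^2\sqrt{n\,\E\|\hat m\|^2}.
\]
Combining this with \eqref{E:pin}, \eqref{E:gibbs}, \eqref{E:mhat} and \eqref{E:sdpi} shows that $\rho\eps\,\E\tr(\hat\Sigma K)=O(n\eps^{3/2})$. Finally,
\[
\E[\X^TK\X]=\E\tr(\hat\Sigma K)+\E[\hat m^TK\hat m]=O(n\eps^{1/4})+O(n\eps^2).
\]

\subsection{Proof of Lemma \ref{L:global}}

The idea is that, for a suitable $t$, the approximate null space of $\E[\X\X^T|\bO_t]$ hardly depends on the noise in $\bO_t$. This step can be viewed as a matrix counterpart of the semigroup smoothing in \cite{LO}. Write $\nu=\eps\sqrt t$ and $\bO=\bO_t$, and let $\bO^j$ be $\bO$ with its $j$th sign flipped.

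\emph{A differential inequality.} Let $F_\nu(\bO)=\E[\psi(\X)|\bO]$, where $\psi$ takes values in an open convex set on which $\Phi$ is smooth and convex. We claim that, for $\nu\le1/2$ and $t\le2$,
\begin{equation}\label{E:diff}
\sum_j\E\big\langle\nabla\Phi(F_\nu(\bO))-\nabla\Phi(F_\nu(\bO^j)),\,F_\nu(\bO)-F_\nu(\bO^j)\big\rangle\le32\,\frac d{dt}\E\Phi(F_\nu(\bO)).
\end{equation}
Let $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\ge0$. Flip each coordinate of $\bO$ independently with probability $\beta$. The result $\bO'$ has correlation $\nu'=(1-2\beta)\nu$, and $F_{\nu'}(\bO')=\E[F_\nu(\bO)|\bO']$. Keeping only the events with exactly one flip,
\begin{align*}
\E\Phi(F_\nu(\bO))-\E\Phi(F_{\nu'}(\bO'))&=\E D_\Phi(F_\nu(\bO),F_{\nu'}(\bO'))\\
&\ge\beta(1-\beta)^{n-1}\sum_j\E D_\Phi(F_\nu(\bO),F_{\nu'}(\bO^j)).
\end{align*}
Dividing by $\beta$ and letting $\beta\to0$ gives $\sum_j\E D_\Phi(F_\nu(\bO),F_\nu(\bO^j))\le4t\frac d{dt}\E\Phi(F_\nu(\bO))$. One flip changes the probability of an output by a factor of at most $(1+\nu)/(1-\nu)\le3$. So the sum with the arguments of $D_\Phi$ exchanged is at most three times as large. Adding the two sums proves \eqref{E:diff}.

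\emph{Choice of $t$.} Let $m$ and $\Sigma$ be the mean and covariance of $\X$ given $\bO$, and let $M=\E[\X\X^T|\bO]$. Flipping $O_j$ reweights the posterior by $1+yX_j$ with $y=-2\nu O_j/(1+\nu^2)$. By \eqref{E:update},
\begin{equation}\label{E:deriv}
\partial_jm:=\frac{O_j}2\big(m(\bO)-m(\bO^j)\big)=\frac{\nu\,\Sigma_j}{1+\nu^2-2\nu O_jm_j}=\nu(1+O(\eps))\Sigma_j .
\end{equation}
Apply \eqref{E:diff} to $F_\nu=m$ and $\Phi=\|\cdot\|^2$. Since $q(t_2)=O(1)$, we get $\int_{t_1}^{t_2}\E\|\Sigma\|_F^2\,dt=O(n)$.

Next put
\[
\eta=\eps^{1/4},\qquad\ell=\ln(1+1/\eta),\qquad L=\ln(\Id+M/\eta),\qquad\bar L=\E[L|\X].
\]
Apply \eqref{E:diff} to $F_\nu=\Id+M/\eta$ and $\Phi=-\ln\det$. Here $-n\ell\le\Phi(F_\nu)\le0$, because $\tr M=n$. For positive definite matrices $A,B$ with eigenpairs $(a_k,u_k)$ and $(b_l,v_l)$,
\[
\tr\big((B^{-1}-A^{-1})(A-B)\big)=\sum_{k,l}\langle u_k,v_l\rangle^2\Big(\frac{a_k}{b_l}+\frac{b_l}{a_k}-2\Big)\ge\|\ln A-\ln B\|_F^2,
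\]
since $2\cosh y-2\ge y^2$. Given $\X$, the coordinates of $\bO$ are independent. The Efron--Stein inequality thus gives $\E\|L-\bar L\|_F^2\le\frac12\sum_j\E\|L(\bO)-L(\bO^j)\|_F^2$, and hence $\int_{t_1}^{t_2}\E\|L-\bar L\|_F^2\,dt=O(n\ell)$.

We can therefore choose $t\in[t_1,t_2]$, depending on $\eps$, with
\begin{equation}\label{E:goodt}
\E\|\Sigma\|_F^2=O(n),\qquad\E\|L-\bar L\|_F^2=O(n\ell).
\end{equation}
For this $t$ define $\bar\Sigma=\E[\Sigma|\X]$. Its diagonal entries are at most $1$, and $\E\tr\bar\Sigma=n-n\eps^2q(t)=n-o(n)$.

\emph{The Frobenius norm.} Given $\X$, the variables $(O_j-\nu X_j)/\sqrt{1-\nu^2}$ are orthonormal. The coefficient of $m$ along the $j$th of them is $\sqrt{1-\nu^2}\,\E[\partial_jm|\X]$. By Bessel's inequality, \eqref{E:deriv} and \eqref{E:goodt},
\[
n\eps^2q(t)=\E\|m\|^2\ge(1-\nu^2)\sum_j\E\|\E[\partial_jm|\X]\|^2=t\eps^2\big(\E\|\bar\Sigma\|_F^2+O(n\eps)\big).
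\]
Since $t\ge t_1$ and $q(t)\le q(t_2)$, this is the second assertion.

\emph{Orthogonality.} As $t>1$, we may realize the variables as a Markov chain $\X-\bO-\Z-J$. Then $\E\tr(MK)=\E[\X^TK\X]=O(n\eta)$. Using $L\preceq M/\eta$, $\|K\|_F\le\sqrt n/\delta$ and \eqref{E:goodt},
\[
\E\tr(\bar LK)\le\E\tr(LK)+\E\big[\|L-\bar L\|_F\|K\|_F\big]=O(n\sqrt\ell).
\]
For $b\ge1$ and $x\ge0$ we have $x\le(b/\ell)\ln(1+x/\eta)+x^2/b$. Indeed, the first term suffices for $x\le b$ by concavity, and the second suffices for $x>b$. Apply this to the eigenvalues of $\Sigma$. Since $\Sigma\preceq M$ and the logarithm is operator monotone, $\Sigma\preceq(b/\ell)L+\Sigma^2/b$. Take expectations given $\X$, and then the trace against $K$:
\[
\E\tr(\bar\Sigma K)\le\frac b\ell\,\E\tr(\bar LK)+\frac{\E\|\Sigma\|_F^2}{b\delta}=O\Big(\frac{nb}{\sqrt\ell}+\frac nb\Big).
\]
With $b=\ell^{1/4}$ this is $o(n)$, which proves the lemma.

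\section{Proof of Theorem \ref{T:entropy}}\label{S:entropy}

The theorem is an entropic relative of the anti-concentration inequalities of Hal\'asz \cite{Halasz} and of Ferber, Jain and Zhao \cite{FJZ}, which bound small-ball probabilities for a linear image of $\U$. It suffices to treat small $\sigma$.

\subsection{The Bound with $\varphi_1$}

For a finitely supported random vector $N$, let $\mathcal I(N)=h(N+\sigma\G)-h(\sigma\G)$. We remove the summands of $\Pi\U$ one at a time by means of the following lemma, whose proof is in Section \ref{SS:step}.

\begin{lemma}\label{L:step}
There is a function $g:(0,\infty)\to[0,\ln2]$, with $g(y)\to\ln2$ as $y\to\infty$, such that the following holds. Let $U$ be a uniform sign independent of $N$, let $v\ne0$, and let $P$ project onto $v^\perp$. Then $\mathcal I(N+Uv)\ge\mathcal I(N)\ge\mathcal I(PN)$ and
\[
\mathcal I(N+Uv)\ge g(\|v\|/\sigma)+\tfrac12\mathcal I(N)+\tfrac12\mathcal I(PN).
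\]
\end{lemma}

Let $v_1,\dots,v_n$ be the columns of $\Pi$, and let $d$ be its rank. Let $\mathcal B$ be the random $d$-element set with $\Pr(\mathcal B=B)=\det\Pi_{BB}$. We use two facts about this determinantal measure \cite{Lyons}. First, $\Pr(j\in\mathcal B)=\Pi_{jj}$. Second, given the intersection of $\mathcal B$ with any fixed set, the events $\{j\in\mathcal B\}$ are pairwise negatively correlated.

Fix $\gamma\in(0,1/2)$. We build a random set $B$, initially empty, by examining $i=1,\dots,n$ in turn. At step $i$ let
\[
\tau_j=\Pr\big(j\in\mathcal B\,\big|\,\mathcal B\cap\{1,\dots,i-1\}=B\big),\qquad j\ge i.
\]
If $\tau_i<\gamma$, leave $i$ out. If $\tau_i>1-\gamma$, add $i$ to $B$. Otherwise decide by a fair coin. Call $i$ \emph{active} if $\tau_i\ge\gamma$.

Let $P_B$ project onto the orthogonal complement of $\{v_b:b\in B\}$, and let $w_i=P_Bv_i$ at the start of step $i$. This vector is nonzero when $i$ is active. Apply Lemma \ref{L:step} with $N=P_B\sum_{j>i}U_jv_j$ and $v=w_i$. It shows that $\mathcal I(P_B\sum_{j\ge i}U_jv_j)$ does not increase at an inactive step, and drops by at least $g(\|w_i\|/\sigma)$ in expectation at an active one. Hence
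\begin{equation}\label{E:sumg}
\mathcal I(\Pi\U)\ge\E\sum_{i\text{ active}}g(\|w_i\|/\sigma).
\end{equation}

\emph{There are many active steps.} Let $\phi(\tau)=2\tau-\tau^2$, and let $\Psi=\sum_{j\ge i}\phi(\tau_j)$ at step $i$. We claim that the expected decrease of $\Psi$ is at most $1+2\gamma$ at an active step and at most $2\gamma$ at an inactive one.

For $j>i$, let $a_j$ and $b_j$ be the new values of $\tau_j$ when $i$ is left out and added, respectively. Negative correlation gives $b_j\le\tau_j\le a_j$, whenever these are defined. If $\tau_i<\gamma$, the decrease is at most $\phi(\tau_i)\le2\gamma$, because $\phi$ is increasing on $[0,1]$. If $\tau_i>1-\gamma$, then $\sum_{j>i}(\tau_j-b_j)=1-\tau_i<\gamma$, since $|\mathcal B|$ is constant. As $\phi\le1$ and $\phi'\le2$, the decrease is at most $1+2\gamma$.

In the remaining case put $u=\tau_i-\frac12$, $p_j=a_j-b_j$ and $z_j=1-(a_j+b_j)/2$. Then
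\[
p_j\ge0,\qquad\sum_{j>i}p_j=1,\qquad1-\tau_j=z_j+up_j,\qquad|2z_j-1|\le1-p_j .
\]
Consequently
\begin{align*}
\phi(\tau_j)-\frac{\phi(a_j)+\phi(b_j)}2&=p_j\big[(\tfrac14-u^2)p_j-2uz_j\big]\\
&\le p_j\big[(\tfrac14-u^2)p_j+|u|(1-p_j)-u\big]\le p_j(\tfrac12-u)^2,
\end{align*}
because both $\frac14-u^2$ and $|u|$ are at most $\frac14+u^2$. Since $\phi(\tau_i)=1-(\frac12-u)^2$, the expected decrease is at most $1$. This proves the claim. The expected number of active steps is therefore at least $\sum_j\phi(\Pi_{jj})-2\gamma n$.

\emph{Few of them have a short vector.} Every decision we make has conditional probability at least $\gamma$ under the law of $\mathcal B$. The final set thus satisfies
\[
\prod_{i\in B}\|w_i\|^2=\det\Pi_{BB}=\Pr(\mathcal B=B)\ge\gamma^n .
\]
Each factor is at most $1$, so at most $n\ln\gamma/\ln\sigma$ elements of $B$ have $\|w_i\|^2\le\sigma$. Given the past, an active index joins $B$ with probability at least $1/2$. Hence the expected number of active indices with $\|w_i\|^2\le\sigma$ is at most $2n\ln\gamma/\ln\sigma$. Now \eqref{E:sumg} gives
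\[
\mathcal I(\Pi\U)\ge\Big(\inf_{y\ge\sigma^{-1/2}}g(y)\Big)\Big(\sum_j\phi(\Pi_{jj})-2\gamma n-\frac{2n\ln\gamma}{\ln\sigma}\Big).
\]
Take $\gamma=1/\ln(1/\sigma)$. Since $\varphi_1(1/\tau)=\phi(\tau)\ln2$, the bound with $\varphi_1$ follows.

\subsection{Proof of Lemma \ref{L:step}}\label{SS:step}

Adding an independent summand does not decrease differential entropy, and $\mathcal I(N)\ge\mathcal I(PN)$ by data processing. In particular, the last inequality of the lemma holds with $g=0$.

Let $M$ be an integer-valued random variable and $\xi$ an independent fair bit. The parity of $M+\xi$ is uniform and independent of $M$. According to this parity, $M+\xi$ equals $2\lceil M/2\rceil$ or $2\lfloor M/2\rfloor+1$. Since $M=\lceil M/2\rceil+\lfloor M/2\rfloor$,
\begin{equation}\label{E:bit}
H(M+\xi)=\ln2+\tfrac12H(\lceil M/2\rceil)+\tfrac12H(\lfloor M/2\rfloor)\ge\ln2+\tfrac12H(M).
\end{equation}

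Let $T_\perp$ be the component of $N+\sigma\G$ in $v^\perp$, and let $T=\langle N+\sigma\G,v\rangle/(2\|v\|^2)$. The noise in $T$ is $sG$, with $s=\sigma/(2\|v\|)$. Adding $Uv$ adds a fair bit to $T$, up to a constant shift. Thus
\begin{align*}
\mathcal I(N)-\mathcal I(PN)&=h(T|T_\perp)-h(sG),\\
\mathcal I(N+Uv)-\mathcal I(PN)&=h(T+\xi|T_\perp)-h(sG).
\end{align*}
Write $[y]$ for the integer nearest to $y$, and let $F=T-[T]$. Then $h(T|T_\perp)=h(F|T_\perp)+H([T]\,|\,F,T_\perp)$, and likewise for $T+\xi$. Applying \eqref{E:bit} conditionally on $(F,T_\perp)$ gives
\[
h(T+\xi|T_\perp)\ge\ln2+\tfrac12h(T|T_\perp)+\tfrac12h(F|T_\perp).
\]
Finally, $h(F|T_\perp)\ge h(F|N,T_\perp)=h(sG-[sG])\ge h(sG)-H([sG])$. The lemma follows with $g(y)=\big(\ln2-\frac12H([G/(2y)])\big)_+$.

\subsection{The Bound with $\varphi_2$}

As in \cite{Halasz,FJZ} we use a Fourier representation. We add an exponential weight, which adapts the bound to Shannon entropy.

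Let $\U'$ be a conditionally independent copy of $\U$ given $\Pi\U+\sigma\G$. Then $\mathcal I(\Pi\U)\ge I(\U;\U')$ and $\E\|\Pi(\U-\U')\|^2\le2\sigma^2n$. Put $\Lambda=\sigma^{-1/2}$ and
\[
\psi(\mathbf u,\mathbf u')=\tfrac18\|\Pi(\mathbf u+\mathbf u')\|^2-\tfrac{\Lambda^2}8\|\Pi(\mathbf u-\mathbf u')\|^2.
\]
The parallelogram law gives $\E\psi(\U,\U')\ge\frac12\tr\Pi-n(\sigma+\sigma^2)/4$. By the Donsker--Varadhan inequality,
\begin{equation}\label{E:DV}
\mathcal I(\Pi\U)\ge\tfrac12\tr\Pi-n(\sigma+\sigma^2)/4-\ln\Xi,\qquad\Xi:=4^{-n}\sum_{\mathbf u,\mathbf u'}e^{\psi(\mathbf u,\mathbf u')}.
\end{equation}
Let $\xi,\zeta$ be independent centered Gaussian vectors with covariance $\Pi$. Then
\[
e^{\psi(\mathbf u,\mathbf u')}=\E\exp\big(\langle\zeta,\mathbf u+\mathbf u'\rangle/2+\mathrm i\Lambda\langle\xi,\mathbf u-\mathbf u'\rangle/2\big),
\qquad\text{so}\quad
\Xi=\E\prod_j\frac{\cos\Lambda\xi_j+\cosh\zeta_j}2 .
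\]
Each factor is nonnegative. Write $\tau_j=\Pi_{jj}$, and omit the indices with $\tau_j=0$, whose factors equal $1$. The geometric Brascamp--Lieb inequality \cite{Ball}, in Gaussian form, states that
\[
\E\prod_jf_j(\xi_j)\le\prod_j\big(\E f_j(\xi_j)^{1/\tau_j}\big)^{\tau_j}\qquad\text{for all measurable }f_j\ge0 .
\]
Applying it first to $\xi$ and then to $\zeta$ gives
\[
\ln\Xi\le\sum_j\tau_j\ln\E\Big(\frac{\cos\Lambda\xi_j+\cosh\zeta_j}2\Big)^{1/\tau_j}.
\]
The sum of a unimodal density over a lattice of spacing $2\pi$ is at most $1/(2\pi)$ plus its maximum. So the density of $\Lambda\xi_j$ modulo $2\pi$ is at most $1+\sqrt{2\pi\sigma/\tau_j}$ times the uniform density. Therefore
\[
\ln\Xi\le\sum_j\tau_j\big(\tfrac12-\tilde H(1/\tau_j)\big)+n\sqrt{2\pi\sigma}.
\]
Substituting this in \eqref{E:DV} completes the proof of Theorem \ref{T:entropy}.

\section{Proof of Theorem \ref{T:tight}}\label{S:tight}

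\subsection{Proof of \eqref{E:ach}}

We combine partial decoding with compression, in the manner of \cite[Thm.~7]{CEG}, on blocks of $k$ channel uses. Let $U$ be uniform on $\{\pm1\}^k$, let $A$ be an independent uniform sign, and let $X^k=AU$. Generate a random superposition code with cloud centers drawn from $U$ and satellites drawn from $A$. Their rates per block are arbitrarily close to $I(U;Y^k)$ and $I(A;Y^k,Z^k|U)$, respectively. For $k=1$ there is a single cloud.

Both receivers can decode the cloud center. The relay computes $S=\langle U,Z^k\rangle$ in each block. Over the code ensemble these sums are i.i.d., so they can be forwarded at any link rate above $H(S)/k$, and $H(S)\to H_k$ as $\eps\to0$. Given $U$, the sum $S$ is a sufficient statistic of $Z^k$ for $A$. Hence the destination can decode the satellite as well. Since $X^k$ is uniform, the total rate per block approaches
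\[
I(U;Y^k)+I(A;Y^k,Z^k|U)=kc(\eps)+I(A;Z^k|Y^k,U).
\]

The law of $l$ outputs of $\BSC_\eps$ with a common uniform input has density $1+\eps^2\sum_{i<j}y_iy_j+O(\eps^4)$ with respect to the uniform law. Their mutual information with the input is thus $lc(\eps)-\frac12\binom l2\eps^4+O(\eps^6)$. Subtracting the value at $l=k$ from the value at $l=2k$ gives $I(A;Z^k|Y^k,U)$. The rate per channel use is therefore
\[
2c(\eps)-\tfrac{3k-1}4\eps^4+O(\eps^6)=C_{XYZ}-\tfrac34(k-1)\eps^4+O(\eps^6).
\]
For $0<R_0'<R_0$, time-share between two consecutive values of $k$ so that the average of $H_k/k$ is $R_0'$. For small $\eps$ the link rate $R_0$ suffices, and the loss is $\frac34(\kappa(R_0')-1)\eps^4+O(\eps^6)$. Letting $R_0'\to R_0$ proves \eqref{E:ach}.

\subsection{Evaluation of the Coefficients}

Theorem \ref{T:main} and \eqref{E:ach} together imply $\uk\le\kappa$. The identity
\[
\frac2x-\frac1{x^2}-\frac{5-x}4=\frac{(x-1)(x-2)^2}{4x^2}
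\]
shows that $(\frac54\ln2,\frac14\ln2)$ is admissible, so $\uk(R_0)\ge5-4r$. Since $H_1=\ln2$ and $H_2/2=\frac34\ln2$, we have $\kappa(R_0)=5-4r$ for $r\ge3/4$. This proves part 1.

The line just used is tangent to $\varphi_1$ at $x=2$, and $\varphi_1$ is convex on $[2,\infty)$. A tangent at any $x_0\ge2$ therefore lies below $\varphi_1$ on $[2,\infty)$ and below that line on $[1,2]$, so it gives an admissible pair. For $r\le3/4$ take $x_0=(1+\sqrt{1-r})/r$, where $\varphi_1(x_0)=R_0$. This proves part 2. Part 3 is proved in Appendix \ref{A:asymp}.

\section{Conclusion}\label{S:conclusion}

For the binary symmetric primitive relay channel with a fixed link rate below one bit and $p\to1/2$, we have proved an upper bound that is tighter than the strengthened cut-set bound. At link rates of at least $3/4$ bit it determines the leading term of $C_{XYZ}-C(R_0)$.

We conjecture that \eqref{E:ach} is tight at all rates. By the argument of Section \ref{S:converse}, this would follow if Theorem \ref{T:entropy} held with the piecewise linear interpolation of $k\mapsto H_k/k$ in place of $\varphi_i$, provided that this interpolation is convex. It would also be useful to make the bound effective at moderate $p$. The main obstacle is Lemma \ref{L:global}, whose error decays only as a power of $1/\ln(1/\eps)$.

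\appendices
\section{The Coefficients at Small $R_0$}\label{A:asymp}

Let $S$ be a sum of $k$ independent uniform signs, with probability mass function $P_k$, and let $S'$ be an independent copy. For fixed $\vartheta$ and $y$,
\[
\Big(\frac{\cos\vartheta+\cosh y}2\Big)^k=\E\, e^{\mathrm i\vartheta(S-S')/2+y(S+S')/2}.
\]
Averaging over $\vartheta$ and over $y=G/\sqrt k$ gives
\begin{equation}\label{E:integer}
\tilde H(k)=\frac12-\ln\sum_sP_k(s)^2e^{s^2/(2k)}.
\end{equation}
Put $V=\ln\big(\sqrt{\pi k/2}\,P_k(S)\big)+S^2/(2k)$ and $z=S/k$. Then $H_k-\tilde H(k)=\ln\E e^V-\E V$. For $|z|\le1/2$, Stirling's formula gives
\[
V=-k\big(c(z)-z^2/2\big)-\tfrac12\ln(1-z^2)+O(1/k).
\]
For $|z|>1/2$ we have $2^{-k}\le P_k(S)\le e^{-kc(z)}$. In both cases $V$ is bounded above by an absolute constant, and $|V|=O(kz^4+z^2+1/k)$. Hence
\[
0\le H_k-\tilde H(k)\le\E[e^V-1-V]=O(\E V^2)=O(k^{-2}).
\]
For the symmetric binomial law it is known that $H_k=\frac12\ln(\pi ek/2)+O(k^{-2})$ \cite{JS}. The same expansion thus holds for $\tilde H(k)$.

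For real $x\ge1$, a change of variables gives
\[
\tilde H(x)+\tfrac12\ln x=\tfrac12\ln(2\pi e)-\ln\int_{\mathbb R}\E\Big(\frac{\cos\vartheta+\cosh y}2\,e^{-y^2/2}\Big)^xdy,
\]
which is concave in $x$ by H\"older's inequality. It therefore lies above its linear interpolation between integers. Writing $\varphi_0(x)=\ln(\pi ex/2)/(2x)$, we conclude that $\varphi_2(x)\ge\varphi_0(x)-bx^{-3}$ for an absolute constant $b$.

For large $x$, $-\varphi_0'(x)$ has order $x^{-2}\ln x$ and $\varphi_0''(x)$ has order $x^{-3}\ln x$. The polygon through the points $(k,H_k/k)$ thus differs from $\varphi_0$ by $O(x^{-3}\ln x)$. Since $\varphi_0(\kappa_0)=R_0$, it follows that $\kappa(R_0)=\kappa_0+O(1/\kappa_0)$.

The function $\varphi_0(x)-bx^{-3}$ is convex on some interval $[x_1,\infty)$. For large $\kappa_0$, its tangent $\mu-\lambda x$ at $\kappa_0$ lies below $\varphi_2$ there. It also lies below $\varphi_2$ on $[1,x_1]$, because $\mu\to0$ while $\varphi_2\ge(1-\ln2)/(2x_1)$ on that interval. So $(\mu,\lambda)$ is admissible, with $\lambda$ of order $\kappa_0^{-2}\ln\kappa_0$, and
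\[
\uk(R_0)\ge\frac{\mu-R_0}\lambda=\kappa_0-\frac b{\lambda\kappa_0^3}=\kappa_0-O(1/\kappa_0).
\]
Together with $\uk\le\kappa$, this proves part 3 of Theorem \ref{T:tight}.

\end{document}
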